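# On Rank Minimization Over Coupled Stein Inequalities: Single-Input $H^\infty$ Model Reduction Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the minimization of the rank of a positive semidefinite matrix whose diagonal blocks satisfy two Stein inequalities and whose off-diagonal blocks are fixed. This is the optimal $H^\infty$ model reduction problem, which is NP-hard even for scalar systems. For a stable system with a single input or a single output, we compute in deterministic polynomial time a stable model of order at most $k$ whose error is within an absolute constant of the least error attainable at order $k$. The known convex relaxation on which the method is based had a guarantee of $k+1$. For any numbers of inputs and outputs, the same result holds with the order replaced by the degree of a common denominator. The constant given by the proof is large. The main step is a theorem on bounded rational interpolation with prescribed poles.**

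***Index Terms*—Approximation algorithms, linear matrix inequalities, model reduction, rank minimization problem, rational interpolation.**

## I. Introduction

Minimizing the rank of a matrix over a linear matrix inequality (LMI) is a nonconvex problem, but the structure of the inequality sometimes brings it within reach of convex programming. Mesbahi and Papavassilopoulos [12] showed that when $Q\preceq0$, a solution of least trace of
$$X\succeq0,\qquad Q+X-\sum_iM_iXM_i^\top\succeq0$$
also has least rank. The problems of low-order design carry one more constraint: the off-diagonal blocks of $X$ are prescribed. In [12] this coupling is treated under the assumption that it preserves a lattice-like property of the feasible set.

In this paper we ask what can be proved for the coupled problem without that assumption, when the constant terms are still negative semidefinite. Let $A\in R^{n\times n}$ have spectral radius less than one, and let $B\in R^{n\times m}$, $C\in R^{p\times n}$, and $\gamma>0$. The coupled MIN-RANK problem is
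$$\min\ \operatorname{rank}X \tag{1}$$
$$\text{subject to: } U-AUA^\top-BB^\top\succ0 \tag{2}$$
$$V-A^\top VA-C^\top C\succ0 \tag{3}$$
$$X=\begin{pmatrix}U&\gamma I\\ \gamma I&V\end{pmatrix}\succeq0. \tag{4}$$
Its value is at most $n+k$ exactly when the transfer function
$$G(z)=D+zC(I-zA)^{-1}B \tag{5}$$
is at $H^\infty$ distance less than $\gamma$ from a stable system of order at most $k$ [4], [7]. Here $z$ is the unit delay. Thus (1)–(4) is optimal $H^\infty$ model reduction. Like output feedback stabilization [1], [10], it has recently been proved NP-hard, already for $m=p=1$ [15]. How close to the optimal error can a polynomial-time method come, if the order must not be increased?

The classical methods use the least solutions of the nonstrict versions of (2) and (3), which are the Gramians. In terms of the resulting Hankel singular values, the optimal error is at least $\sigma_{k+1}$. Hankel norm approximation achieves $\sigma_{k+1}+\cdots+\sigma_n$, and balanced truncation achieves twice this sum [3], [6]. The guaranteed factor is therefore of order $n-k$.

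A different method is due to Megretski [11] and to Sou, Megretski, and Daniel [17]; see also [16]. On the unit circle, a model $P/q$ with a scalar denominator can be written as $N/a$, where $N=P\bar q$ and $a=|q|^2$. If one forgets that $N$ is divisible by $\bar q$, the error constraint becomes
$$\|a(z)G(z)-N(z)\|\le\gamma a(z),\qquad a(z)>0\qquad(|z|=1) \tag{6}$$
which is convex in the trigonometric polynomials $a$ and $N$. One solves (6), takes the stable spectral factor of $a$ as the denominator, and finds the best numerator by a second convex program. For scalar systems this is known to lose a factor of at most $k+1$. To our knowledge, no polynomial-time method has been shown to lose a factor independent of both $n$ and $k$.

We prove that this method loses only an absolute constant. The consequences are as follows.

1. If $G$ is stable and has one input or one output, a model of order at most $k$ with error within an absolute constant of the optimum can be computed in polynomial time. For general $m$ and $p$, the same holds among models with a common denominator of degree at most $k$ (Theorem III.2).
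2. If $B$ has one column or $C$ has one row, a rank no greater than the minimum in (1)–(4) is reached by convex programming, once $\gamma$ is multiplied by an absolute constant. In general, the excess of the rank over $n$ is reached within a factor $\min(m,p)$ (Corollary III.4).

The difficulty is to remove the $k$ unstable poles of $N/a$ without creating new stable ones. For $q=1$, discarding the negative powers of $z$ can multiply the error by $\log k$, and de la Vallée Poussin sums avoid this loss. We need a substitute for these sums that works for every configuration of poles, and we obtain it by duality.

Three ideas are borrowed for this purpose. The first is the cutoff from Carleson's proof of the corona theorem [2], [5]. The second is Uchiyama's device of multiplying by the exponential of a bounded subharmonic function [13]. The third is the use of a fractional power of a product of two analytic functions, as in the work of Hollenbeck and Verbitsky on the Riesz projection [9].

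Section II proves the interpolation theorem. Section III applies it to model reduction and to (1)–(4), and Section IV discusses the limits of the result.

We use the following notation. The open unit disc is $\mathbb D$ and its boundary is $\mathbb T$. The symbol $\int_{\mathbb T}$ denotes the mean over $\mathbb T$, $d\sigma$ is area measure, and $\|\cdot\|_\infty$ is the supremum over $\mathbb T$ of the pointwise norm. Matrices carry the spectral norm. A prime denotes the complex derivative, and $\partial,\bar\partial$ are the Wirtinger derivatives. A trigonometric polynomial of degree at most $k$ is a sum $\sum_{|j|\le k}u_jz^j$. A scalar polynomial is *stable* if it has no zero in the closed disc. The letters $c,c_0,c_1,\ldots$ denote positive absolute constants.

## II. Interpolation With Prescribed Poles

Throughout this section, $k\ge1$ and $q$ is a stable polynomial of degree at most $k$. Put
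$$q^\#(z):=z^k\,\overline{q(1/\bar z)},\qquad \theta:=q^\#/q,\qquad \tau:=1-|\theta|^2. \tag{7}$$
The polynomial $q^\#$ has degree $k$ and all its zeros lie in $\mathbb D$. Hence $\theta$ is a Blaschke product of degree $k$.

Let $\mathcal X$ be a finite-dimensional complex normed space. We denote its dual by $\mathcal X^*$ and the bilinear pairing between them by $\langle\cdot,\cdot\rangle$.

*Definition II.1:* A scalar or $\mathcal X^*$-valued trigonometric polynomial $u=\sum_ju_jz^j$ has a *$q$-gap* if
$$\int_{\mathbb T}\frac{z^j}{q}\,u=0\qquad(j=0,\ldots,k).$$
Its *analytic part* is $h:=\sum_{j\ge1}u_jz^j$.

A scalar $u$ with a $q$-gap has the form
$$u=h+\overline{\theta g}\quad\text{on }\mathbb T,\qquad h(0)=g(0)=0 \tag{8}$$
with $g$ a polynomial. To see this, note that the $k+1$ functions $z^j/q$ are orthogonal to $z\theta H^2$, which has codimension $k+1$ in $H^2$. They therefore span its orthogonal complement. Since $h$ itself has a $q$-gap, the polynomial $\overline{u-h}$ is orthogonal to these functions. It thus lies in $z\theta H^2$ and is divisible by $zq^\#$, which gives (8).

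### A. How Large Can the Analytic Part Be?

The $L^1$ norm of $u$ does not control that of $h$. We shall see that, in the presence of a $q$-gap, it does control $h$ on the part of the disc where $|\theta|\le1/2$. The reason is the following pointwise inequality.

*Lemma II.1:* Let $h$ and $g$ be scalar polynomials, not both zero. On the closed disc define
$$\rho:=(|h|^2+|g|^2)^{1/2},\qquad u:=h+\overline{\theta g},\qquad v:=g+\overline{\theta h}$$
$$\Psi:=\big(|u|^2+|v|^2+4|\theta hg|+4\operatorname{Re}(\theta hg)\big)^{1/2}.$$
Then
$$(1-|\theta|)\rho\le\Psi\le3\rho\ \text{ in }\mathbb D,\qquad \Psi\le2|u|\ \text{ on }\mathbb T. \tag{9}$$
Moreover, outside a finite subset of $\mathbb D$, the function $\Psi$ is smooth and positive, and
$$\partial\bar\partial\Psi\ge\frac1{384}\,\tau^2\rho\,|\theta'|^2. \tag{10}$$

*Proof:* Put $t:=|\theta|$ and let $s$ be either square root of $2\theta hg$. Then
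$$\Psi^2=|u|^2+|v|^2+(s+\bar s)^2,\qquad |s|^2\le t\rho^2.$$
The length of $(u,v)$ lies between $(1-t)\rho$ and $(1+t)\rho$, which gives the first part of (9). On $\mathbb T$ we have $v=\overline{\theta u}$ and
$$|u|^2=\rho^2+2\operatorname{Re}(\theta hg)\ge\tfrac12(s+\bar s)^2$$
which gives the second part.

Remove from $\mathbb D$ the common zeros of $h$ and $g$ and, unless $hg\equiv0$, the zeros of $\theta hg$. Near any remaining point, $s$ can be chosen analytic. There $\Psi$ is the length of the nonzero real harmonic vector
$$Y:=(\operatorname{Re}u,\ \operatorname{Im}u,\ \operatorname{Re}v,\ \operatorname{Im}v,\ s+\bar s).$$
With $\lambda:=(Y\cdot\partial Y)/\Psi^2$, differentiation gives
$$\partial\bar\partial\Psi=\frac{|\partial Y|^2}{\Psi}-\frac{|Y\cdot\partial Y|^2}{\Psi^3}=\frac{|\partial Y-\lambda Y|^2}{\Psi}=\frac{E^2}{2\Psi}. \tag{11}$$
Here $E^2:=|d_1|^2+|d_2|^2+|d_3|^2+|d_4|^2+2|d_5|^2$, where
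$$d_1:=h'-\lambda u,\qquad d_2:=g'-\lambda v,$$
$$d_3:=(\theta h)'-\lambda\bar v,\qquad d_4:=(\theta g)'-\lambda\bar u,\qquad d_5:=s'-\lambda(s+\bar s).$$

We first bound $\lambda$. Differentiating $s^2=(\theta h)g+(\theta g)h$, we find
$$\theta gd_1+\theta hd_2+gd_3+hd_4=2ss'-\lambda\big((1+t^2)\rho^2+2s^2\big).$$
Also $2sd_5=2ss'-\lambda(2s^2+2|s|^2)$. Subtracting,
$$\lambda\big((1+t^2)\rho^2-2|s|^2\big)=2sd_5-\theta gd_1-\theta hd_2-gd_3-hd_4.$$
The coefficient of $\lambda$ is at least $(1-t)^2\rho^2$. By the Cauchy–Schwarz inequality, the right side has modulus at most
$$\big(2|s|^2+(1+t^2)\rho^2\big)^{1/2}E\le(1+t)\rho E.$$
Hence
$$|\lambda|\rho\le\frac{1+t}{(1-t)^2}\,E. \tag{12}$$

Next, the definitions of $d_1,\ldots,d_4$ give
$$\theta'h=\lambda\tau\bar g+d_3-\theta d_1,\qquad \theta'g=\lambda\tau\bar h+d_4-\theta d_2.$$
Together with (12), these identities yield
$$\rho|\theta'|\le\tau|\lambda|\rho+(1+t)E\le\frac{2(1+t)}{1-t}\,E.$$
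Thus $\tau\rho|\theta'|\le8E$. Inequality (10) now follows from (11) and $\Psi\le3\rho$. □

For a positive measure $\kappa$ on $\mathbb D$, define its Carleson norm by
$$\|\kappa\|_{\mathcal C}:=\sup_{z\in\mathbb D}\int\frac{1-|z|^2}{|1-\bar\alpha z|^2}\,d\kappa(\alpha).$$

*Lemma II.2:* Let $u$ be an $\mathcal X^*$-valued trigonometric polynomial with a $q$-gap, and let $h$ be its analytic part. If $\kappa$ is a finite positive measure supported in $\{z\in\mathbb D:|\theta(z)|\le1/2\}$, then
$$\int\Big\|\frac{h(\alpha)}{\alpha}\Big\|\,d\kappa(\alpha)\le c_1\|\kappa\|_{\mathcal C}\int_{\mathbb T}\|u\|. \tag{13}$$

*Proof:* We may assume that $u\not\equiv0$ and $\|\kappa\|_{\mathcal C}=1$. Put $b_\alpha(z):=(z-\alpha)/(1-\bar\alpha z)$ and
$$S(z):=-\int\frac{1-|z|^2}{|1-\bar\alpha z|^2}\,d\kappa(\alpha)=\int\frac{|b_\alpha(z)|^2-1}{1-|\alpha|^2}\,d\kappa(\alpha).$$
Since $\kappa$ has compact support in $\mathbb D$, the function $S$ is smooth on the closed disc. It satisfies
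$$-1\le S\le0,\qquad \partial\bar\partial S(z)=\int\frac{|b_\alpha'(z)|^2}{1-|\alpha|^2}\,d\kappa(\alpha)\ge0. \tag{14}$$

Choose unit vectors $x_1,\ldots,x_J\in\mathcal X$ such that $\max_j|\langle x_j,y\rangle|\ge\|y\|/2$ for all $y\in\mathcal X^*$. By (8),
$$\langle x_j,u\rangle=h_j+\overline{\theta g_j}\ \text{ on }\mathbb T,\qquad h_j=\langle x_j,h\rangle.$$
Discard the indices for which $h_j\equiv g_j\equiv0$, and let $J$ now count the remaining ones. We still have $\max_j|h_j|\ge\|h\|/2$. Let $\rho_j$ and $\Psi_j$ be the functions of Lemma II.1 for the pair $(h_j,g_j)$, and define
$$w_j:=\tau^4\rho_je^S,\qquad \Phi_j:=1536\,\Psi_j+w_j.$$

The following computations take place outside a finite subset of $\mathbb D$. The function $\log\rho_j$ is subharmonic, and $\partial\bar\partial\log\tau=-|\theta'|^2/\tau^2$. Consequently
$$\partial\bar\partial w_j\ge w_j\,\partial\bar\partial\log w_j\ge w_j\,\partial\bar\partial S-4\tau^2\rho_j|\theta'|^2.$$
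By (10), the negative term is absorbed by $1536\,\partial\bar\partial\Psi_j$. Since $\Phi_j\le4609\rho_j$ and $e^S\ge1/e$, we obtain
$$\partial\bar\partial\Phi_j\ge\omega\Phi_j,\qquad \omega:=\frac{\tau^4\,\partial\bar\partial S}{4609\,e}. \tag{15}$$

Inequality (15) is linear, and $\omega$ does not depend on $j$. This is what allows an arbitrary norm on $\mathcal X$. The function $\phi(y):=(\sum_jy_j^J)^{1/J}$ is convex, increasing, and homogeneous of degree one on the positive orthant. Hence $\Phi:=\phi(\Phi_1,\ldots,\Phi_J)$ satisfies
$$\partial\bar\partial\Phi\ge\sum_j\frac{\partial\phi}{\partial y_j}\,\partial\bar\partial\Phi_j\ge\omega\sum_j\frac{\partial\phi}{\partial y_j}\,\Phi_j=\omega\Phi.$$
By (9) and $J^{1/J}\le2$,
$$\Phi\ge\tfrac12(1-|\theta|)\|h\|\ \text{ in }\mathbb D,\qquad \Phi\le6144\,\|u\|\ \text{ on }\mathbb T.$$

The function $\Phi$ is continuous on the closed disc and subharmonic outside a finite set, so it is subharmonic in $\mathbb D$. Jensen's formula for subharmonic functions gives
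$$\frac2\pi\int_{\mathbb D}\omega\Phi\log\frac1{|z|}\,d\sigma\le\int_{\mathbb T}\Phi-\Phi(0)\le\int_{\mathbb T}\Phi.$$
Inserting (14) and the bounds on $\Phi$, and using $\tau\ge1-|\theta|$, we conclude that
$$\int I(\alpha)\,d\kappa(\alpha)\le c_2\int_{\mathbb T}\|u\| \tag{16}$$
where
$$I(\alpha):=\int_{\mathbb D}(1-|\theta|)^5\,\|h\|\,\frac{\log(1/|z|)}{1-|\alpha|^2}\,|b_\alpha'|^2\,d\sigma.$$

It remains to bound $I(\alpha)$ from below when $|\theta(\alpha)|\le1/2$. Substitute $z=z(\zeta):=(\alpha+\zeta)/(1+\bar\alpha\zeta)$, so that $\zeta=b_\alpha(z)$, and keep only the region $|\zeta|<1/2$. There $|\theta(z)|\le4/5$ by the Schwarz–Pick lemma, and
$$\log\frac1{|z|}\ge\frac{1-|z|^2}2\ge\frac{1-|\alpha|^2}6.$$

Write $h=z\tilde h$, and choose a unit vector $x\in\mathcal X$ with $|\langle x,\tilde h(\alpha)\rangle|=\|\tilde h(\alpha)\|$. On the circle $|\zeta|=r$, the mean of $\log|z(\zeta)|$ is $\log\max(|\alpha|,r)$. The mean of $\log|\langle x,\tilde h(z(\zeta))\rangle|$ is at least $\log\|\tilde h(\alpha)\|$. By the inequality of arithmetic and geometric means, the mean of $\|h(z(\zeta))\|$ is at least $r\|\tilde h(\alpha)\|$. Therefore
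$$I(\alpha)\ge\frac{\|\tilde h(\alpha)\|}{6\cdot5^5}\int_0^{1/2}2\pi r^2\,dr$$
and (13) follows from (16). □

### B. Finding a Bounded Interpolant

We use Carleson's construction in the following form. It is [5, Ch. VIII, Th. 5.1], with the Carleson condition expressed as in [5, Ch. VI, Lemma 3.3].

*Theorem II.3 [2], [5]:* There are absolute constants $\epsilon_0>0$ and $c_3$ with the following property. For every analytic function $\theta$ on $\mathbb D$ with $|\theta|\le1$, there is a smooth function $\psi$ on $\mathbb D$ such that $\psi=1$ where $|\theta|\ge1/2$, $\psi=0$ where $|\theta|<\epsilon_0$, and the measure $|\bar\partial\psi|\,d\sigma$ has Carleson norm at most $c_3$.

We can now prove the interpolation theorem. Its constant does not depend on $k$, on $q$, or on $\mathcal X$.

*Theorem II.4:* Let $f$ be an $\mathcal X$-valued function, analytic in $\mathbb D$ and continuous on its closure. There is an $\mathcal X$-valued polynomial $L$ of degree at most $2k$ such that $L/q^2$ agrees with $f$ at the zeros of $q^\#$, counting multiplicities, and
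$$\|L/q^2\|_\infty\le c_0\|f\|_\infty. \tag{17}$$

*Proof:* By Hermite interpolation, some polynomial $L_0$ of degree less than $k$ meets the interpolation conditions. So does $L=L_0-q^\#P$, for every $\mathcal X$-valued polynomial $P$ of degree at most $k$. Put $F:=\bar\theta L_0/q^2$ on $\mathbb T$. Then $\|L/q^2\|_\infty=\|F-P/q\|_\infty$, so we have to bound the distance from $F$ to the finite-dimensional space $\{P/q\}$.

By duality, this distance is the supremum of $|\int_{\mathbb T}\langle F,u\rangle|$ over the functions $u$ in the unit ball of $L^1(\mathbb T;\mathcal X^*)$ that annihilate every $P/q$. The annihilator is closed and has finite codimension, so the trigonometric polynomials in it are dense in it. We may therefore assume that $u$ is a trigonometric polynomial with a $q$-gap. Let $h$ be its analytic part.

By (8), each coordinate of $u-h$ has the form $\overline{\theta g}$ with $g(0)=0$. On $\mathbb T$, each coordinate of
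$$\bar\theta F=z^{-2k}L_0/\bar q^{\,2}$$
is the conjugate of a function analytic on the closed disc. Hence $\int_{\mathbb T}\langle F,u-h\rangle=0$. Moreover, $F-f/\theta=(L_0/q^2-f)/\theta$ extends analytically to $\mathbb D$, and $h(0)=0$. It follows that
$$\int_{\mathbb T}\langle F,u\rangle=\int_{\mathbb T}\frac{\langle f,h\rangle}{\theta}=\frac1{2\pi i}\oint_{\mathbb T}\frac{\langle f,h\rangle}{z\theta}\,dz.$$

Let $\psi$ be given by Theorem II.3. It equals one near $\mathbb T$ and vanishes near the zeros of $\theta$. Applying Stokes' formula to $\psi\langle f,h\rangle/(z\theta)$ gives
$$\int_{\mathbb T}\langle F,u\rangle=\frac1\pi\int_{\mathbb D}\frac{\langle f,h\rangle}{z\theta}\,\bar\partial\psi\,d\sigma.$$
The measure $|\bar\partial\psi|\,d\sigma$ is supported where $\epsilon_0\le|\theta|\le1/2$. By Lemma II.2,
$$\Big|\int_{\mathbb T}\langle F,u\rangle\Big|\le\frac{c_1c_3}{\pi\epsilon_0}\,\|f\|_\infty\int_{\mathbb T}\|u\|.$$
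This proves (17). □

## III. Fixed-Order Model Reduction Problem

From now on, polynomials and trigonometric polynomials have real coefficients. Let $\mathcal R_k$ be the set of functions $P/q$, where $P$ is a $p\times m$ matrix polynomial, $q$ is a stable scalar polynomial, and both have degree at most $k$. Put $\mu:=\min(m,p)$.

Every stable system of order at most $k$ belongs to $\mathcal R_k$. Conversely, realizing the columns or the rows separately shows that every element of $\mathcal R_k$ has order at most $\mu k$. For $\mu=1$, therefore, $\mathcal R_k$ is exactly the set of stable systems of order at most $k$.

Define the optimal error and its relaxation by
$$e_k(G):=\inf_{R\in\mathcal R_k}\|G-R\|_\infty,\qquad \ell_k(G):=\inf_{a,N}\|G-N/a\|_\infty.$$
Here $a$ and $N$ are trigonometric polynomials of degree at most $k$, with $N$ matrix valued and $a$ scalar and positive on $\mathbb T$. Thus $\ell_k(G)$ is the infimum of the levels $\gamma$ at which (6) is feasible. Fix an integer $c\ge1+c_0$.

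*Theorem III.1:* Let $G$ be a matrix function with real Taylor coefficients, analytic in $\mathbb D$ and continuous on its closure. Let $q$ be a stable polynomial and $N$ a matrix trigonometric polynomial, both of degree at most $k$. Then there is a matrix polynomial $P$ of degree at most $k$ such that
$$\|G-P/q\|_\infty\le c\,\big\|G-N/|q|^2\big\|_\infty. \tag{18}$$
Consequently
$$\ell_k(G)\le e_k(G)\le c\,\ell_k(G). \tag{19}$$

*Proof:* The case $k=0$ is trivial. For $k\ge1$, use the notation (7). On $\mathbb T$ we have $|q|^2=z^{-k}qq^\#$, so
$$f:=\theta\Big(G-\frac N{|q|^2}\Big)=\theta G-\frac{z^kN}{q^2}$$
extends analytically to $\mathbb D$. Apply Theorem II.4 to $f$, taking for $\mathcal X$ the complex $p\times m$ matrices with the spectral norm. The function
$$\frac{z^kN+L}{q^2}=\theta G-\Big(f-\frac L{q^2}\Big)$$
vanishes at the zeros of $q^\#$, counting multiplicities. Its numerator is a polynomial of degree at most $2k$, and so equals $q^\#P$ with $\deg P\le k$. Division by $\theta$ gives
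$$G-\frac Pq=\frac1\theta\Big(f-\frac L{q^2}\Big).$$
The norm of the right side is at most $(1+c_0)\|f\|_\infty$.

This $P$ may have complex coefficients. Conjugating them does not change the error, so by convexity we may replace them by their real parts. This proves (18).

The first inequality in (19) follows from $P/q=P\bar q/|q|^2$. The second follows from (18), because the Fejér–Riesz theorem writes every admissible $a$ as $|q|^2$ with $q$ stable. □

We next turn this into an algorithm. Below, "poly" denotes a polynomial in the binary length of the data.

*Theorem III.2:* Let $G$ be given by (5), with rational matrices $A,B,C,D$ and with $A$ of spectral radius less than one. Let $0\le k\le n$. There are deterministic polynomial-time algorithms for the following tasks.

1. Given a rational $\gamma>0$, either return $R\in\mathcal R_k$ with $\|G-R\|_\infty\le5c\gamma$, or correctly assert that $e_k(G)\ge\gamma$.
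2. Return $R\in\mathcal R_k$ with $\|G-R\|_\infty\le10c\,e_k(G)$.

In particular, for a single input or a single output, the optimal $H^\infty$ error at order $k$ is attained within the factor $10c$ by a stable model of order at most $k$.

*Proof:* The rational polynomial $\det(I-zA)$ has no zero on $\mathbb T$. By the standard root separation bounds, its modulus there is at least $2^{-\text{poly}}$. We can thus compute a rational $\Lambda$ of polynomial length with $\Lambda\ge\max(1,\|G\|_\infty,\|G'\|_\infty)$. In task 1 we may assume $\gamma\le\Lambda$, since otherwise $R=0$ will do. Put
$$r:=1-\frac{\gamma}{2\Lambda},\qquad \eta:=(1-r)^{2k}.$$

*The relaxation.* Let $\mathcal K$ be the convex set of pairs $(a,N)$ such that, on $\mathbb T$,
$$\eta/2\le a\le4^k+1,\qquad \|aG-N\|\le3\gamma a. \tag{20}$$
In the space of coefficients, $\mathcal K$ lies in a ball of radius $2^{\text{poly}}$.

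Suppose that $e_k(G)<\gamma$. Choose $P_0/q_0\in\mathcal R_k$ with error less than $\gamma$ and $q_0(0)=1$. Put $P_1(z):=P_0(rz)$ and $q_1(z):=q_0(rz)$. Each linear factor of $q_1$ has modulus between $1-r$ and $2$ on $\mathbb T$, so $\eta\le|q_1|^2\le4^k$. By the maximum principle,
$$\|G-P_1/q_1\|_\infty\le(1-r)\Lambda+\gamma\le2\gamma.$$
The pair $(|q_1|^2,P_1\bar q_1)$ therefore satisfies each inequality in (20) with slack at least $\min(\eta/2,\gamma\eta)$. Hence $\mathcal K$ contains a ball of radius $2^{-\text{poly}}$.

The set $\mathcal K$ has a polynomial-time separation oracle. Substitute $z=(1+it)/(1-it)$ and clear positive denominators. Then (20) says that a Hermitian matrix, affine in the unknowns and polynomial in $t$, is positive semidefinite for all real $t$. For rational values of the unknowns, isolate the real roots of the coefficients of its characteristic polynomial. This either verifies the condition or gives a rational $t$ at which it fails. In the latter case, symmetric Gaussian elimination gives a vector on which the matrix is negative, and hence a separating inequality.

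The ellipsoid method [8] now either finds a rational pair $(a,N)\in\mathcal K$ or shows that $\mathcal K$ contains no ball of the above radius. In the second case we assert that $e_k(G)\ge\gamma$.

*The denominator.* Write $a=|q_a|^2$ with $q_a$ stable. Then $|q_a|\ge(\eta/2)^{1/2}$ on the closed disc. By approximating the roots of $z^ka$ to polynomially many bits [14], we obtain a stable rational polynomial $q$ of degree at most $k$ with
$$\big||q|^2-a\big|\le\frac{\gamma}{5\Lambda}\,a\quad\text{on }\mathbb T.$$
In particular $|q|^2\ge4a/5$, and so
$$\big\||q|^2G-N\big\|\le\tfrac{16}5\gamma a\le4\gamma|q|^2.$$

*The numerator.* By Theorem III.1, some $P$ of degree at most $k$ satisfies $\|G-P/q\|_\infty\le4c\gamma$. The convex set of numerators with error at most $5c\gamma$ therefore contains a ball of radius $2^{-\text{poly}}$. It lies in a ball of radius $2^{\text{poly}}$ and has a separation oracle of the same kind as $\mathcal K$. A second run of the ellipsoid method completes task 1.

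*Task 2.* Stack the columns of $G$ to form a single-input system $\operatorname{vec}G$. If its minimal order is at most $k$, then $G\in\mathcal R_k$ and we return $G$. Otherwise, the Hankel lower bound [6] and a comparison of the spectral and Frobenius norms give
$$e_k(G)\ge\mu^{-1/2}\sigma_{k+1}(\operatorname{vec}G)\ge2^{-\text{poly}}.$$
The last inequality holds because $\sigma_{k+1}^2$ is a nonzero eigenvalue of the product of the Gramians, which is a rational matrix of polynomial length.

Start with the model $R=0$ and run task 1 for $\gamma=\Lambda,\Lambda/2,\Lambda/4,\ldots$, keeping the last model returned. After polynomially many steps the algorithm must assert that $e_k(G)\ge\gamma$. At that point the model in hand has error at most $10c\gamma\le10c\,e_k(G)$. □

We return to the coupled MIN-RANK problem. Write its optimal value as $n+\mathbf r(\gamma)$.

*Theorem III.3 [4], [7]:* One has $\mathbf r(\gamma)\le k$ if and only if there is a stable system $R$ of order at most $k$ with $\|G-R\|_\infty<\gamma$.

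*Corollary III.4:* For rational data in (1)–(4), one can compute in polynomial time an integer $k$ such that
$$k\le\mathbf r(\gamma)\qquad\text{and}\qquad\mathbf r(6c\gamma)\le\mu k.$$
In particular, if $m=1$ or $p=1$, then $\mathbf r(6c\gamma)\le k\le\mathbf r(\gamma)$.

*Proof:* Take $D=0$. Let $k$ be the least index for which task 1 of Theorem III.2 returns a model. Such an index exists because $e_n(G)=0$. For $j<k$ we have $e_j(G)\ge\gamma$, so Theorem III.3 gives $\mathbf r(\gamma)\ge k$. The model returned has order at most $\mu k$ and error less than $6c\gamma$, so the same theorem gives $\mathbf r(6c\gamma)\le\mu k$. □

A feasible matrix of rank at most $n+\mu k$ at level $6c\gamma$ is obtained from one further LMI. As in [4], one solves the bounded real inequality for $G-R$ and reads off $U$ and $V$, up to scaling, from the leading blocks of the solution and its inverse.

Theorem III.1 also accommodates a scalar frequency weight, at the price of additional poles. Let $W=w_1/w_0$, where $w_0$ and $w_1$ are stable polynomials of degree at most $d$. Apply (18) to $WG$, with denominator $w_0q$ and trigonometric numerator $w_1\bar w_0N$. This gives a polynomial $P$ of degree at most $k+d$ such that
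$$\Big\|W\Big(G-\frac{P}{w_1q}\Big)\Big\|_\infty\le c\,\Big\|W\Big(G-\frac{N}{|q|^2}\Big)\Big\|_\infty.$$
The weighted form of (6) thus leads to a model in $\mathcal R_{k+d}$ whose weighted error is within an absolute constant of the optimum over $\mathcal R_k$. The constant does not depend on $W$.

## IV. Concluding Remarks

We have shown that, for a stable system with one input or one output, convex programming solves the coupled MIN-RANK problem with no increase in rank and with only a constant factor in the coupling level. Equivalently, optimal $H^\infty$ model reduction for such systems has a polynomial-time constant-factor approximation. The results carry over to continuous time by the bilinear transformation, which preserves both the norm and the order.

The constant obtained from the proof is very large, and the earlier bound $k+1$ is numerically better at small orders. On any particular system, however, $\ell_k(G)$ gives a computable bound on the actual loss. We have not determined the best constant in (19).

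When both $m$ and $p$ exceed one, our guarantee concerns the degree of a common denominator, and the order of the model may be as large as $\min(m,p)\,k$. Whether a constant factor can be achieved at order exactly $k$ in that case is left open.
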